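# A SHORT PROOF OF THE ERROR BOUNDS FOR FOURIER DENSITY ESTIMATION ON A CLOSED OR HOMOGENEOUS RIEMANNIAN MANIFOLD

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the $L_2$ and $L_\infty$ error bounds of Hendriks (1990) for the Fourier expansion estimator of a sufficiently smooth density on a closed or homogeneous Riemannian manifold. The spectral asymptotics used in the original proof are replaced by one application of the divergence theorem to an extremal function. The constants are explicit in terms of the dimension, one radius attached to the manifold, and the smoothness of the density.

*AMS subject classifications.* Primary 62G07; secondary 35P20, 58J50.

*Key words and phrases.* Density estimation, Laplace–Beltrami operator, spectral function, spherical means, Nikolskii inequality.

**1. Introduction.** A density on the circle can be estimated by truncating the Fourier series of the empirical distribution; see Devroye and Györfi (1985). Hendriks (1990) carried this method over to closed and to homogeneous Riemannian manifolds, and bounded its error in $L_2$ and in $L_\infty$. Related spectral estimators have since been studied by Kerkyacharian, Nickl and Picard (2012), Cleanthous, Georgiadis, Kerkyacharian, Petrushev and Picard (2020), and Klopp and Noskov (2026).

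The difficulty in Hendriks's theorems lies in one inequality for the spectral function of an $m$-dimensional manifold,

$$e(x,x,T)\le A\,T^{m/2}\qquad(T\ge T_0).\tag{1.1}$$

He takes it from the asymptotic formula of Minakshisundaram and Pleijel (1949) and Hörmander (1968). It also follows from heat kernel bounds, or from elliptic estimates combined with Sobolev's inequality. For homogeneous manifolds, Judge and Lyons (2019) have an elementary proof that depends on the symmetry.

In this paper we prove (1.1) in a few lines, for closed and homogeneous manifolds at once. Among the functions of unit $L_2$ norm with spectrum below $T$, take one, $u$, with the largest possible maximum $K$. The function $\Delta u/T$ also has spectrum below $T$, and its norm is at most 1. Hence $|\Delta u|\le TK$ everywhere. By the divergence theorem, the spherical means of $u$ about its maximum point then stay above $K/2$ up to a radius of order $T^{-1/2}$. Since $u$ has unit norm, $K^2=O(T^{m/2})$.

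Neither the theorems nor (1.1) are new; our contribution is the proof. Section 2 states the theorems, and Sections 3 and 4 prove them. Section 5 compares the argument with earlier ones and credits its ingredients. The Appendix, which the proof does not use, shows that the same method also yields the limiting values of Hendriks's constants.

**2. Main results.** Throughout, $\mathbf M$ is a smooth Riemannian manifold of dimension $m$ which is either *closed* (compact, without boundary) or *homogeneous* (its isometries act transitively). Functions are real valued. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L_2$ inner product and norm, and $\omega_m$ for the volume of the unit ball of $\mathbb R^m$.

2.1. *Preliminaries.* Let $\Delta=d^*d=-\operatorname{div}\operatorname{grad}$, with its self-adjoint (Friedrichs) extension. Let $E_T$ be its spectral projection for $[0,T)$, and let $V_T$ be the range of $E_T$. By the spectral theorem,

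$$\Delta u\in V_T\quad\text{and}\quad\|\Delta u\|\le T\|u\|\qquad(u\in V_T).\tag{2.1}$$

The functions in $V_T$ are smooth, and $E_T$ has a smooth symmetric kernel $e(x,y,T)$, the *spectral function*. The function $e_x=e(x,\cdot,T)$ belongs to $V_T$, and

$$u(x)=\langle u,e_x\rangle\qquad(u\in V_T).\tag{2.2}$$

For closed $\mathbf M$ the kernel is the finite sum $\sum_{\lambda_k<T}\phi_k(x)\phi_k(y)$ over orthonormal eigenfunctions. For the noncompact case see Judge and Lyons (2019), Section 4 and Theorem A.1. These qualitative facts underlie the definition of the estimator and give no information on growth in $T$.

Put

$$K_T=\max_x\|e_x\|=\max_x e(x,x,T)^{1/2}.$$

The maximum exists by compactness if $\mathbf M$ is closed. If $\mathbf M$ is homogeneous, $e(x,x,T)$ is constant in $x$, because isometries commute with $E_T$. From (2.2),

$$\|u\|_\infty\le K_T\|u\|\qquad(u\in V_T).\tag{2.3}$$

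2.2. *Density estimation.* Let $Y_1,\dots,Y_N$ be independent points of $\mathbf M$ with common density $f\in L_2$. The estimator is

$$f_T^*(x)=\frac1N\sum_{j=1}^N e(x,Y_j,T).$$

For real $s\ge0$, write $f\in H_s$ if $f$ is in the domain of $\Delta^{s/2}$, and put $|f|_s=\|\Delta^{s/2}f\|$. This condition holds whenever $f$ is $s$ times differentiable with square integrable derivatives (Lemma 4.1).

Fix $T_0>0$. With the radius $\rho=\rho(\mathbf M)>0$ chosen in Section 3.1, put

$$A=\frac8{\omega_m}\max\Big(\frac4m,\ \frac1{\rho^2T_0}\Big)^{m/2}.$$

THEOREM 2.1 ($L_2$ estimate). *Let $\mathbf M$ be closed or homogeneous, let $f\in H_s$, and put $B=|f|_s^2$. For all $N\ge1$ and $T\ge T_0$,*

$$\mathbf E\|f-f_T^*\|^2\le A\,\frac{T^{m/2}}N+B\,T^{-s}.$$

*For $T=T_0N^{2/(2s+m)}$ this is $O(N^{m/(2s+m)}N^{-1})$.*

THEOREM 2.2 ($L_\infty$ estimate). *Assume in addition that $s>m/2$, and put*

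$$B'=\frac{2^{m/4}A^{1/2}\,|f|_s}{1-2^{(m/2-s)/2}}.$$

*For all $N\ge1$ and $T\ge T_0$,*

$$\big\{\mathbf E\|f-f_T^*\|_\infty^2\big\}^{1/2}\le A\,\frac{T^{m/2}}{N^{1/2}}+B'\,T^{(m/2-s)/2}.$$

*For $T=T_0N^{2/(2s+m)}$ this gives $\mathbf E\|f-f_T^*\|_\infty^2=O(N^{2m/(2s+m)}N^{-1})$.*

Hendriks observes that, in the limit $T_0\to\infty$, the manifold enters his constants only through $m$. The constants above have this property as soon as $T_0\ge m/(4\rho^2)$.

**3. The spectral function.**

3.1. *Spherical means.* Take geodesic polar coordinates $(r,\theta)$ about a point $x$, and let $d\theta$ be the uniform probability measure on the unit sphere. Then

$$\mathrm{dvol}=m\omega_m\,J(r,\theta)\,r^{m-1}\,dr\,d\theta,\qquad J(0,\theta)=1,$$

where $J$ is smooth in $r$, $\theta$ and $x$. By compactness or by homogeneity, these coordinates are valid up to a radius independent of $x$, within which $\partial_rJ$ is bounded uniformly in $x$. Any sufficiently small $\rho>0$ therefore satisfies, for all $x$,

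$$|\partial_rJ|\le\frac1{4\rho},\quad\text{and hence}\quad J\le2,\qquad\text{for }r\le\rho.\tag{3.1}$$

Fix such a $\rho$. The ball $D_r$ of radius $r\le\rho$ about $x$ has volume at most $2\omega_mr^m$.

For a smooth function $u$ put

$$\mu_u(r)=\int u(r,\theta)J(r,\theta)\,d\theta,$$

so that $\mu_u(0)=u(x)$. The flux of $\operatorname{grad}u$ through $\partial D_r$ is $m\omega_mr^{m-1}\int(\partial_ru)J\,d\theta$. By the divergence theorem it equals $-\int_{D_r}\Delta u\,\mathrm{dvol}$. Thus, for $0<r\le\rho$,

$$\mu_u'(r)=\int u\,\partial_rJ\,d\theta-\frac1{m\omega_mr^{m-1}}\int_{D_r}\Delta u\,\mathrm{dvol}.\tag{3.2}$$

3.2. *The bound on the diagonal.*

THEOREM 3.1. *If $\mathbf M$ is closed or homogeneous, then $K_T^2\le A\,T^{m/2}$ for all $T\ge T_0$.*

PROOF. We may assume that $K=K_T>0$. Choose $x$ with $\|e_x\|=K$ and let $u=e_x/K$. Then $\|u\|=1$ and $u(x)=K$. By (2.1), inequality (2.3) applies both to $u$ and to $\Delta u$, and gives

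$$\|u\|_\infty\le K,\qquad\|\Delta u\|_\infty\le TK.$$

From (3.1) and (3.2) we get $|\mu_u'(r)|\le K/(4\rho)+2TKr/m$. Therefore

$$\mu_u(r)\ge K\Big(1-\frac r{4\rho}-\frac{Tr^2}m\Big)\ge\frac K2\qquad\text{for }r\le R=\min\Big(\rho,\sqrt{\frac m{4T}}\Big).$$

Integrate over $D_R$ and use the Cauchy–Schwarz inequality:

$$\frac K2\,\omega_mR^m\le\int_{D_R}u\,\mathrm{dvol}\le(2\omega_mR^m)^{1/2}.$$

Hence $K^2\le8/(\omega_mR^m)\le A\,T^{m/2}$. □

**4. The error of the estimator.** Write $f_T=E_Tf$. As in Hendriks (1990), we treat the sampling error $f_T-f_T^*$ and the projection error $f-f_T$ separately.

4.1. *The sampling error.* The estimator is the average of the i.i.d. random vectors $e_{Y_j}\in V_T$, each of norm at most $K_T$. Their mean is $f_T$, since $\mathbf E\,e(x,Y_j,T)=\langle f,e_x\rangle=f_T(x)$. Consequently

$$\mathbf E\|f_T-f_T^*\|^2=\frac{\mathbf E\|e_{Y_1}\|^2-\|f_T\|^2}N\le\frac{K_T^2}N.\tag{4.1}$$

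4.2. *The projection error.* Since $1\le(\lambda/T)^s$ for $\lambda\ge T$, the spectral theorem gives

$$\|f-f_T\|^2\le T^{-s}|f|_s^2.\tag{4.2}$$

We also check that Hendriks's differentiability hypothesis implies $f\in H_s$. Let $f^{(0)}=f$, $f^{(1)}=df$, $f^{(2)}=d^*df$, and so on, applying $d$ and $d^*$ alternately. Weak derivatives are allowed.

LEMMA 4.1. *If $s$ is an integer and $f^{(0)},\dots,f^{(s)}$ are square integrable, then $f\in H_s$ and $|f|_s\le\|f^{(s)}\|$.*

PROOF. Let $u=f_T$. By (2.1) and the identity $\|dv\|^2=\langle v,\Delta v\rangle$ for $v\in V_T$, every $u^{(k)}$ is square integrable and $\|u^{(s)}\|=|u|_s$. Integrating by parts $s$ times,

$$|u|_s^2=\langle f,\Delta^su\rangle=\langle f^{(s)},u^{(s)}\rangle\le\|f^{(s)}\|\,|u|_s.$$

Thus $|f_T|_s\le\|f^{(s)}\|$, and we let $T\to\infty$.

If $\mathbf M$ is not compact, it is still complete. Each integration by parts is then justified, as in Gaffney (1954), by inserting compactly supported cutoffs $0\le\chi_n\le1$ with $\chi_n\to1$ and $\|d\chi_n\|_\infty\to0$. The term containing $d\chi_n$ tends to 0 because its other two factors are in $L_2$. □

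4.3. *Proof of Theorem* 2.1. The sampling error lies in $V_T$ and the projection error is orthogonal to $V_T$. Add (4.1) and (4.2), and apply Theorem 3.1. For $T=T_0N^{2/(2s+m)}$, both terms are constant multiples of $N^{m/(2s+m)-1}$. □

4.4. *Proof of Theorem* 2.2. By (2.3), (4.1) and Theorem 3.1,

$$\big\{\mathbf E\|f_T-f_T^*\|_\infty^2\big\}^{1/2}\le\frac{K_T^2}{N^{1/2}}\le A\,\frac{T^{m/2}}{N^{1/2}}.\tag{4.3}$$

For $S\ge T_0$, the function $f_{2S}-f_S=E_{2S}(f-f_S)$ lies in $V_{2S}$. So (2.3), (4.2) and Theorem 3.1 give

$$\|f_{2S}-f_S\|_\infty\le A^{1/2}(2S)^{m/4}\,S^{-s/2}|f|_s.$$

Sum over $S=T,2T,4T,\dots$. Since $s>m/2$, the bounds form a convergent geometric series. Hence $\sum_S(f_{2S}-f_S)$ converges uniformly, and its sum in $L_2$ is $f-f_T$. It follows that $f$ has a continuous version, and that

$$\|f-f_T\|_\infty\le B'\,T^{(m/2-s)/2}.\tag{4.4}$$

The triangle inequality combines (4.3) and (4.4) into the stated bound. For $T=T_0N^{2/(2s+m)}$, both terms are constant multiples of $N^{m/(2s+m)-1/2}$. □

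**5. Comparison to other methods.** The proof in Hendriks (1990) uses the asymptotics of $e(x,x,T)$, whose cited proofs require a parametrix and a Tauberian argument. It also uses a theorem on the tails of the zeta function and, for odd $s$, the spectral theory of $d+d^*$ on differential forms. Here these are replaced by Theorem 3.1, a standard dyadic summation, and integration by parts, respectively.

Two shorter routes to (1.1) are well known. The first uses $e(x,x,T)\le\exp(1)\,p_{1/T}(x,x)$, where $p_t$ is the heat kernel. The work then lies in the bound $p_t(x,x)\le Ct^{-m/2}$ for small $t$, which comes from a parametrix, from the method of Nash (1958), or from the estimates of Li and Yau (1986). Cleanthous et al. (2020) take heat kernel bounds as hypotheses. The second route combines (2.1) with elliptic a priori estimates up to an order above $m/2$ and a scaled Sobolev inequality; see Hörmander (1985), Theorem 17.5.3.

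Both routes rest on a quantitative regularity estimate. Section 3 needs none, because the pointwise bound on $\Delta u$ is supplied by the unknown constant $K_T$ itself.

The closest elementary argument is that of Judge and Lyons (2019), which extends work of Li (1980). They too show that $e_x$ stays large on a ball of radius about $T^{-1/2}$, and compare this with its $L_2$ norm. This is the classical passage from a Bernstein inequality to a Nikolskii inequality. It requires a pointwise gradient bound, which they derive from homogeneity. We need only the *spherical mean* of the radial derivative. By (3.2) this is an integral of $\Delta u$, so no symmetry is required.

The other ingredients also have precedents. Mean value formulas are a traditional tool for eigenfunctions and spectral functions; see Il'in (1995) and Donnelly (2001). Berndtsson (2002) combines a mean value inequality with the invariance of a low-energy space under the operator, in the setting of the $\bar\partial$-Laplacian on powers of a line bundle.

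## APPENDIX

**The limiting values of the constants.** The constant $A$ of Section 2 is not optimal. Hendriks's theorems do not specify its value, but his proof shows that it can be taken to tend to $v_m=\omega_m/(2\pi)^m$ as $T_0\to\infty$. This refinement rests on the following classical limit, which can also be derived from (3.2).

THEOREM A.1. *If $\mathbf M$ is closed or homogeneous, then $T^{-m/2}e(x,x,T)\to v_m$ as $T\to\infty$, uniformly in $x$.*

PROOF. *Step 1: iteration of* (3.2). Define the positive operator

$$Ig(r)=\int_0^rt^{1-m}\int_0^t\tau^{m-1}g(\tau)\,d\tau\,dt.$$

Then $I^k1=c_kr^{2k}$, where $c_k=\prod_{i=1}^k\{2i(2i+m-2)\}^{-1}\le1/(2k)!$. Moreover

$$j(z):=\sum_{k\ge0}(-1)^kc_kz^{2k}=\int\cos(z\theta_1)\,d\theta.$$

Integration of (3.2) gives $\mu_u=u(x)+\varepsilon_u-I\mu_{\Delta u}$, with $|\varepsilon_u(r)|\le r\|u\|_\infty/(4\rho)$. For $u\in V_S$, apply this successively to $u,\Delta u,\Delta^2u,\dots$. Since $\|\Delta^ku\|_\infty\le S^kK_S\|u\|$, the remainder $I^k\mu_{\Delta^ku}$ tends to 0, and

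$$\big|\mu_u(r)-(j(r\sqrt\Delta)u)(x)\big|\le\frac r{4\rho}\cosh(r\sqrt S)\,K_S\|u\|\qquad(r\le\rho).\tag{A.1}$$

*Step 2: smooth test functions.* Let $\nu_T$ be the measure on $[0,\infty)$ with $\nu_T[0,z)=T^{-m/2}e(x,x,z^2T)$. By Theorem 3.1,

$$\nu_T[0,z)\le Az^m\qquad(z\ge1,\ T\ge T_0).\tag{A.2}$$

Let $h(|y|)$ be a radial Schwartz function on $\mathbb R^m$. Its Fourier transform is $\hat h(|\xi|)=\int h(|y|)\,j(|y||\xi|)\,dy$. We claim that, uniformly in $x$,

$$\int\hat h^2\,d\nu_T\longrightarrow\|h\|_{L_2(\mathbb R^m)}^2=(2\pi)^{-m}\int\hat h(|\xi|)^2\,d\xi.\tag{A.3}$$

By (A.2), the seminorms $(\int\hat h^2d\nu_T)^{1/2}$ are bounded by $C\sup_z(1+z)^m|\hat h(z)|$, with $C$ independent of $x$ and $T\ge T_0$. By density we may therefore assume that $h$ has compact support.

For large $T$, define $h_T=T^{m/4}h(r\sqrt T)$ on $D_\rho$, and $h_T=0$ elsewhere. By (3.1), $\|h_T\|\to\|h\|$ uniformly in $x$, and $\|dh_T\|^2\le2T\|\nabla h\|^2$. Fix $L\ge1$ and put $S=L^2T$. Inequality (4.2), applied to $h_T$ with $s=1$, gives

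$$\|h_T-E_Sh_T\|^2\le2\|\nabla h\|^2/L^2.\tag{A.4}$$

For $u\in V_S$, inequality (A.1) and the bound $K_S=O(T^{m/4})$ give

$$\begin{aligned}\langle h_T,u\rangle&=T^{-m/4}\int_{\mathbb R^m}h(|y|)\,\mu_u(|y|/\sqrt T)\,dy\\&=T^{-m/4}\big\langle u,\ \hat h(\sqrt{\Delta/T})\,e(x,\cdot,S)\big\rangle+O(T^{-1/2})\|u\|,\end{aligned}$$

with an implied constant independent of $x$ and $u$. Take the supremum over the unit ball of $V_S$. Since $\|E_\lambda e(x,\cdot,S)\|^2=e(x,x,\lambda)$ for $\lambda\le S$, we obtain

$$\|E_Sh_T\|=\Big(\int_{[0,L)}\hat h^2\,d\nu_T\Big)^{1/2}+O(T^{-1/2}).$$

By (A.2), the integral over $[L,\infty)$ tends to 0 as $L\to\infty$, uniformly in $x$ and $T$. In view of (A.4), letting first $T\to\infty$ and then $L\to\infty$ proves (A.3).

*Step 3: the sharp cutoff.* Approximate the indicator of the unit ball from above and from below by functions $\hat h(|\xi|)^2$, with $\hat h(|\xi|)$ smooth and compactly supported. Then (A.3) gives $\nu_T[0,1)\to(2\pi)^{-m}\omega_m$, uniformly in $x$. □

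CONSEQUENCE. In Section 4 one may replace $A$ by $\sup_{T\ge T_0}K_T^2/T^{m/2}$, which tends to $v_m$. For $s>m/2$, the Cauchy–Schwarz inequality in the spectral representation, followed by Fubini's theorem, gives

$$\begin{aligned}|f(x)-f_T(x)|^2&\le|f|_s^2\int_{[T,\infty)}\lambda^{-s}\,d_\lambda e(x,x,\lambda)\\&=|f|_s^2\;s\int_T^\infty\{e(x,x,t)-e(x,x,T)\}\,t^{-s-1}\,dt\\&=|f|_s^2\Big(v_m\frac{m/2}{s-m/2}+o(1)\Big)T^{m/2-s},\end{aligned}$$

uniformly in $x$. These are the limiting constants of Hendriks (1990), Section 4.

## REFERENCES

BERNDTSSON, B. (2002). An eigenvalue estimate for the $\bar\partial$-Laplacian. *J. Differential Geom.* **60** 295–313.

CLEANTHOUS, G., GEORGIADIS, A. G., KERKYACHARIAN, G., PETRUSHEV, P. and PICARD, D. (2020). Kernel and wavelet density estimators on manifolds and more general metric spaces. *Bernoulli* **26**. arXiv:1805.04682.

DEVROYE, L. and GYÖRFI, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York.

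DONNELLY, H. (2001). Bounds for eigenfunctions of the Laplacian on compact Riemannian manifolds. *J. Funct. Anal.* **187** 247–261.

GAFFNEY, M. P. (1954). A special Stokes's theorem for complete Riemannian manifolds. *Ann. of Math.* **60** 140–145.

HENDRIKS, H. (1990). Nonparametric estimation of a probability density on a Riemannian manifold using Fourier expansions. *Ann. Statist.* **18** 832–849.

HÖRMANDER, L. (1968). The spectral function of an elliptic operator. *Acta Math.* **121** 193–218.

HÖRMANDER, L. (1985). *The Analysis of Linear Partial Differential Operators III.* Springer, Berlin.

IL'IN, V. A. (1995). *Spectral Theory of Differential Operators.* Consultants Bureau, New York.

JUDGE, C. and LYONS, R. (2019). Upper bounds for the spectral function on homogeneous spaces via volume growth. *Rev. Mat. Iberoam.* **35**. arXiv:1704.01108.

KERKYACHARIAN, G., NICKL, R. and PICARD, D. (2012). Concentration inequalities and confidence bands for needlet density estimators on compact homogeneous manifolds. *Probab. Theory Related Fields* **153**. arXiv:1102.2450.

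KLOPP, O. and NOSKOV, F. (2026). Density estimation on compact manifolds under intrinsic spectral block variation. arXiv:2608.12637.

LI, P. (1980). Eigenvalue estimates on homogeneous manifolds. *Comment. Math. Helv.* **55** 347–363.

LI, P. and YAU, S.-T. (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.* **156** 153–201.

MINAKSHISUNDARAM, S. and PLEIJEL, Å. (1949). Some properties of the eigenfunctions of the Laplace operator on Riemannian manifolds. *Canad. J. Math.* **1** 242–256.

NASH, J. (1958). Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* **80** 931–954.
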